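\documentclass{article}

\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{asm}{Assumption}
\newtheorem{prop}{Proposition}

\newcommand{\hh}{\mathcal H}
\newcommand{\ti}[1]{\widetilde{#1}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\hmax}{h_{\max}}
\newcommand{\ab}{\bar\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\bigO}{\mathcal O}
\DeclareMathOperator{\tr}{tr}

\title{\bf A Short Proof of the Regret Bounds for Ada-BKB}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ada-BKB maximizes a noisy function in a reproducing kernel Hilbert space by combining a Nystr\"om sketch with an adaptively refined partition of the domain. Rando, Carratino, Villa and Rosasco gave two bounds on its cumulative regret: $\bigO(\sqrt T\,\deff\log T)$ for sub-Gaussian noise, and a bound involving the size of the partition tree for Gaussian noise. We give a short proof of both, including the analysis of the sketch. The only results we quote are the matrix Chernoff inequality and the self-normalized martingale inequality. One estimate covers the queries at all depths, and the second bound turns out to be a deterministic consequence of the first, so it needs neither its own regret analysis nor Gaussian noise. One constant in the published confidence radius is too small at low noise. We show by an example that it must be changed, and give an admissible value for every noise and confidence level.
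\end{abstract}

\section{INTRODUCTION}

Upper confidence bound methods such as GP-UCB \citep{srinivas} optimize an unknown function by querying the point where it could plausibly be largest. Two of their steps are expensive: updating the kernel model and searching the domain. BKB \citep{bkb} makes the first cheaper with a random Nystr\"om sketch, and \citet{shekhar} make the second cheaper with a tree of partitions. Ada-BKB \citep{rando} does both, and also prunes the tree. The subject of this paper is its regret guarantee, Theorem~1 of \citet{rando}. The original proof, which is the only one we know, imports three results on BKB and adds two arguments on top of them. One bounds the regret of the deepest queries through their parent cells. The other obtains the second regret bound by counting the visits to each centroid.

We show that both arguments can be removed, and we prove directly what is needed about the sketch. There are three observations. First, the usual optimism inequality already handles the deepest queries. Second, the partition tree forces the effective dimension to be polynomially smaller than the size of the tree, so the first regret bound implies the second. Here we use a rank-plus-residual estimate that appears in \citet[Theorem~1]{janz}; see \citet{vakili} for an earlier bound of this kind on the information gain. Third, sketching never increases the self-normalized norm of the noise. This bypasses the dependence between sketch and noise, which is an obstacle to martingale arguments \citep{zenati}. The projection inequality behind it is familiar from Galerkin methods and from Nystr\"om regression \citep{rudi}. The induction that controls the sketch, and the splitting of the estimation error into three terms, are due to \citet{bkb}.

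Sections~\ref{sec:setup} and~\ref{sec:algo} describe the problem and the algorithm, Section~\ref{sec:main} states the results, and Section~\ref{sec:conc} concludes. The proofs are in Appendices~\ref{app:aux} and~\ref{app:proofs}, and Appendix~\ref{app:disc} compares them with the original.

\section{PROBLEM SETUP}\label{sec:setup}

Let $k$ be a kernel on a compact metric space $(X,d)$, with reproducing kernel Hilbert space $\hh$ and feature map $\phi(x)=k(x,\cdot)$. Put $\kappa_0=\sup_x\|\phi(x)\|$ and fix $\kappa\ge\max\{1,\kappa_0\}$. The objective is $f\in\hh$, with norm $F$ and a maximizer $x^*$. The query $x_t$ returns $y_t=f(x_t)+\eta_t$. The noise is $\xi$-sub-Gaussian, with $\xi>0$:
\[
\mathbb E[e^{u\eta_t}\mid\mathcal F_{t-1}]\le e^{u^2\xi^2/2}\qquad(u\in\mathbb R),
\]
where $\mathcal F_{t-1}$ contains everything that precedes the observation $y_t$, including $x_t$. Throughout, $\la=\xi^2$. With $K_t=(k(x_r,x_s))_{r,s\le t}$, the regret and the effective dimension are
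\[
R_T=\sum_{t=1}^T\big(f(x^*)-f(x_t)\big),\qquad \deff(t)=\tr\big(K_t(K_t+\la I)^{-1}\big).
\]
We need only the upper bounds in the assumptions of \citet{rando}, and state only those.

\begin{asm}\label{asm:g}
For some non-decreasing $g:[0,\infty)\to[0,\infty)$, we have $\|\phi(x)-\phi(x')\|\le g(d(x,x'))$ on $X\times X$.
\end{asm}

\begin{asm}\label{asm:holder}
For some $\delta_k,C_k'>0$ and $\alpha\in(0,1]$, we have $g(r)\le C_k'r^\alpha$ whenever $r\le\delta_k$.
\end{asm}

\section{ALGORITHM}\label{sec:algo}

\paragraph{The sketched model.}
After $t$ queries the algorithm holds a dictionary $S_t\subseteq\{x_1,\dots,x_t\}$. Let $P_t$ be the orthogonal projection onto the span of $\phi(S_t)$, so that $\langle P_t\phi(x),P_t\phi(x')\rangle$ is the Nystr\"om kernel. Let $\ti K_t$ be the Gram matrix of this kernel on $x_1,\dots,x_t$, let $\ti k_t(x)$ be the vector of its values at the pairs $(x,x_s)$, and let $Y_t=(y_s)_{s\le t}$. Define
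\begin{equation}\label{eq:model}
\ti\mu_t(x)=\ti k_t(x)^\top(\ti K_t+\la I)^{-1}Y_t,\qquad
\ti\sigma_t^2(x)=\frac1\la\Big(k(x,x)-\ti k_t(x)^\top(\ti K_t+\la I)^{-1}\ti k_t(x)\Big).
\end{equation}
Given a radius $\beta_t$, the upper confidence bound is $\ti f_t=\ti\mu_t+\beta_t\ti\sigma_t$. The dictionary is drawn as in BKB. To form $S_t$, each index $s\le t$ is kept independently with probability $p_{t,s}$, where $p_{1,1}=1$ and
\[
p_{t,s}=\min\{1,\;q\,\ti\sigma_{t-1}^2(x_s)\}\qquad(t\ge2)
\]
for an oversampling parameter $q$.

\paragraph{Partition trees.}
At depth $h\ge0$ the domain is covered by $N^h$ cells $X_{h,i}$ with centroids $x_{h,i}\in X_{h,i}$. Every cell is the union of its $N$ children at the next depth. We name a node by its centroid and write $p(h,i)$ for the index of its parent.

\begin{asm}\label{asm:cells}
For some $\rho\in(0,1)$ and $v_1\ge1$, we have $d(x,x_{h,i})\le v_1\rho^h$ for all $h$, $i$ and $x\in X_{h,i}$.
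\end{asm}

Set $G=v_1^\alpha\max\{C_k',\,g(v_1)/\delta_k^\alpha\}$ and $V_h=Fg(v_1\rho^h)$. The three assumptions and the Cauchy--Schwarz inequality give, for $x\in X_{h,i}$,
\begin{equation}\label{eq:cell}
\|\phi(x)-\phi(x_{h,i})\|\le g(v_1\rho^h)\le G\rho^{\alpha h},\qquad |f(x)-f(x_{h,i})|\le V_h .
\end{equation}

\subsection{Ada-BKB}

The index of a node and the pruning threshold are
\[
I_t(x_{h,i})=\min\big\{\ti f_t(x_{h,i}),\ \ti f_t(x_{p(h,i)})+V_{h-1}\big\}+V_h,\qquad
l_t^*=\max_{s\le t}\big(\ti\mu_t(x_s)-\beta_t\ti\sigma_t(x_s)\big),
\]
where the parent term is omitted at the root.

\begin{algorithm}[H]
\caption{Ada-BKB \citep{rando}}\label{alg}
\begin{algorithmic}[1]
\State Query $x_1=x_{0,1}$, and set $S_1=\{x_1\}$, $L=\{x_{0,1}\}$, $t=1$
\While{$t<T$}
\State Choose $x_{h,i}\in L$ maximizing $I_t$
\If{$\beta_t\ti\sigma_t(x_{h,i})\le V_h$ and $h<\hmax$}
\State Replace $x_{h,i}$ in $L$ by its children
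\Else
\State Query $x_{t+1}=x_{h,i}$, draw $S_{t+1}$, and increase $t$ by one
\EndIf
\State Remove from $L$ every $x_{h,i}$ with $\ti f_t(x_{h,i})+V_h<l_t^*$
\EndWhile
\end{algorithmic}
\end{algorithm}

\paragraph{Early stopping.}
\citet{rando} halt once $L$ is a single node of depth $\hmax$, because all later queries would go to that node. We let the algorithm continue and count these queries in $R_T$. If $L$ becomes empty, the remaining queries repeat the last one. Lemma~\ref{lem:step} shows that this does not happen while the confidence bounds hold.

\section{MAIN RESULTS}\label{sec:main}

\subsection{Regret Analysis}

For $\delta\in(0,1)$, define two constants that do not depend on $T$:
\begin{equation}\label{eq:a0}
b=1+\log\Big(1+\frac{\kappa_0^2}{\kappa^2\la}\Big),\qquad
a_0=\xi\,\max\Big\{1+\frac{3b}2,\ \frac{b+2\log(2/\delta)}{\log(1/\delta)}\Big\}^{1/2}.
\end{equation}
Let $M=1+N+\dots+N^{\hmax-1}$, which equals $(N^{\hmax}-1)/(N-1)$ for $N\ge2$.

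\begin{thm}[Regret Bounds]\label{thm:main}
Let Assumptions~\ref{asm:g}--\ref{asm:cells} hold. Fix $\delta,\eps\in(0,1)$ and $a\ge a_0$, and put $\ab=\frac{1+\eps}{1-\eps}$. Run Algorithm~\ref{alg} with integers $N\ge1$, $T\ge2$ and $\hmax\ge\frac{\log T}{2\alpha\log(1/\rho)}$, with $q\ge6\ab\log(4T/\delta)/\eps^2$, and with
\[
\beta_t=a\sqrt{\zeta_t+\log(1/\delta)}+\Big(1+\frac1{\sqrt{1-\eps}}\Big)\sqrt\la\,F,\qquad
\zeta_t=\ab\log(\kappa^2t)\sum_{s=1}^t\ti\sigma_t^2(x_s).
\]
Then, with probability at least $1-\delta$, both of the following hold:
\begin{align}
R_T&=\bigO\big(\sqrt T\,\deff(T)\log T\big),\label{eq:first}\\
R_T&=\bigO\big(\sqrt{T\,\deff(T)\log(T)\,M}\big).\label{eq:second}
\end{align}
\end{thm}

The implied constants depend only on $a,\xi,\kappa,\delta,\eps,F,G,\alpha,\rho$. Inside $\bigO(\cdot)$ we read $\deff(T)$ as $\max\{1,\deff(T)\}$, as the original proof implicitly does. Since $\deff(T)\ge\deff(1)$, this affects only the constant unless $\phi(x_{0,1})=0$.

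These are the two bounds of \citet[Theorem~1]{rando}. The second is stated there for Gaussian noise, and holds here for all sub-Gaussian noise. The condition $T\ge(v_1/\delta_k)^{2\alpha}$ is not needed. The original leaves $q$ implicit, and our condition on it is the one in \citet[Theorem~1]{bkb}, on which the original proof relies.

\subsection{The Constant in the Confidence Radius}

The radius printed in \citet{rando} is the one above with $a=2\la^2$, whereas that of \citet{bkb} has $a=2\xi$. If $\delta\le1/5$ and $\kappa\ge\kappa_0/\xi$, then $b\le1+\log2$, and \eqref{eq:a0} gives $a_0\le2\xi$. So for $\delta\le1/5$, Theorem~\ref{thm:main} covers the printed radius unchanged whenever $\xi\ge1$. For the same $\delta$ it covers $a=2\xi$ at every noise level, once the upper bound $\kappa$ is taken at least $\kappa_0/\xi$. When $2\la^2<a_0$, our theorem requires a larger constant than the printed one. Some such correction is unavoidable.

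\begin{prop}\label{prop:counter}
Let $\delta=1/100$, $\eps\in(0,1)$ and $a=2\la^2$. For every sufficiently small $\xi$ there is a problem with Gaussian noise, satisfying all the assumptions of \citet{rando}, in which, for all $T\ge2$ and $\hmax\ge1$, we have $\deff(T)\le1$ and $\mathbb P(R_T\ge\xi T/2)>2\delta$.
\end{prop}

\section{CONCLUSION}\label{sec:conc}

The regret of Ada-BKB is bounded by the usual sum of confidence widths plus a discretization error of order $\sqrt T$, and this one estimate yields both published bounds. The argument uses only the diameters and the number of the cells. We have not revisited the separate running time estimate of \citet{rando}.

\appendix

\section{AUXILIARY RESULTS}\label{app:aux}

The hypotheses of Theorem~\ref{thm:main} are in force. The algorithm only looks at centroids of depth at most $\hmax$. We therefore work in the fixed finite-dimensional space spanned by $f$ and their features, and $x$ denotes such a centroid. Write $\phi_s=\phi(x_s)$, $Q_t=I-P_t$, $\|u\|_A^2=\langle u,Au\rangle$, and
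\[
A_t=\la I+\sum_{s\le t}\phi_s\otimes\phi_s,\quad
\ti A_t=P_tA_tP_t+\la Q_t,\quad
\sigma_t(x)=\|\phi(x)\|_{A_t^{-1}},\quad
\gamma_t=\log\det(A_t/\la).
\]
If $\Psi$ has columns $P_t\phi_s$, then $\ti A_t=\Psi\Psi^*+\la I$ and $\ti K_t=\Psi^*\Psi$. The identity $(\Psi\Psi^*+\la I)^{-1}\Psi=\Psi(\Psi^*\Psi+\la I)^{-1}$ turns \eqref{eq:model} into
\begin{equation}\label{eq:primal}
\ti\mu_t=\ti A_t^{-1}P_t\sum_{s\le t}y_s\phi_s,\qquad \ti\sigma_t(x)=\|\phi(x)\|_{\ti A_t^{-1}}.
\end{equation}
Since $K_t$ and $A_t-\la I$ have the same nonzero eigenvalues, $\deff(t)=\tr(I-\la A_t^{-1})=\sum_{s\le t}\sigma_t^2(x_s)$. As $t$ grows, $A_t$ and $\deff(t)$ do not decrease, and $\sigma_t$ does not increase.

We quote two concentration inequalities.

\begin{prop}[Matrix Chernoff inequality]\label{prop:chernoff}
{\rm\citep[Theorem~1.1]{tropp}.}
Let $Z$ be the sum of a fixed positive semidefinite $n\times n$ matrix and finitely many independent positive semidefinite random matrices of norm at most $R$. If $\mathbb EZ=I$ and $\eps\in(0,1)$, then $\mathbb P(\|Z-I\|>\eps)\le2n\,e^{-\eps^2/(3R)}$.
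\end{prop}

To bring the fixed matrix under the cited theorem, split it into equal parts of norm at most $R$.

\begin{prop}[Self-normalized inequality]\label{prop:self}
{\rm\citep[Theorem~1]{abbasi}.}
Let $(\mathcal F_t)$ be a filtration. Let $\phi_t$ be $\mathcal F_{t-1}$-measurable vectors in a Euclidean space, and let $\eta_t$ be $\mathcal F_t$-measurable and $\xi$-sub-Gaussian given $\mathcal F_{t-1}$. Put $m_t=\sum_{s\le t}\eta_s\phi_s$, and define $A_t$ and $\gamma_t$ as above. With probability at least $1-\delta/2$,
\[
\|m_t\|_{A_t^{-1}}^2\le\xi^2\big(\gamma_t+2\log(2/\delta)\big)\qquad\text{for all }t.
\]
\end{prop}

The next lemma is standard \citep{kons,srinivas}.

\begin{lemma}[Log-determinant]\label{lem:logdet}
We have $\gamma_t\le\big(b+\log(\kappa^2t)\big)\deff(t)$ and $\sum_{1\le t<T}\sigma_t^2(x_{t+1})\le(1+\kappa^2/\la)\gamma_T$.
\end{lemma}

\begin{proof}
For $u\ge0$,
\[
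\frac u{1+u}\le\log(1+u)\le\frac u{1+u}\big(1+\log(1+u)\big).
\]
For the first claim, sum the right inequality over the eigenvalues $u$ of $K_t/\la$, which satisfy $1+u\le1+\kappa_0^2t/\la\le e^{b-1}\kappa^2t$. For the second, apply the left inequality to $u=\sigma_t^2(x_{t+1})\le\kappa^2/\la$. Then $\log(1+u)=\gamma_{t+1}-\gamma_t$, and the sum telescopes.
\end{proof}

\begin{lemma}[Accuracy of the sketch]\label{lem:sketch}
With probability at least $1-\delta/2$, for all $1\le t\le T$,
\begin{equation}\label{eq:sketch}
\ab^{-1}\sigma_t^2\le\ti\sigma_t^2\le\ab\,\sigma_t^2
\qquad\text{and}\qquad
\|Q_tf\|_{A_t}^2\le\frac{\la F^2}{1-\eps}.
\end{equation}
\end{lemma}

\begin{proof}
Let $B_t=\la I+\sum_s p_{t,s}^{-1}\,\phi_s\otimes\phi_s$, where the sum runs over the indices kept at time $t$. Let $E_t$ be the event
\[
(1-\eps)A_t\preceq B_t\preceq(1+\eps)A_t .
\]
We have $B_t=P_tB_tP_t+\la Q_t$. On $E_t$, multiplying by $P_t$ on both sides therefore gives $(1-\eps)\ti A_t\preceq B_t\preceq(1+\eps)\ti A_t$, and so $\ab^{-1}A_t\preceq\ti A_t\preceq\ab A_t$. Also $(1-\eps)\|Q_tf\|_{A_t}^2\le\|Q_tf\|_{B_t}^2=\la\|Q_tf\|^2$. Thus $E_t$ implies \eqref{eq:sketch} at time $t$.

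The event $E_1$ is certain, since $B_1=A_1$. For $t\ge2$, condition on everything before the draw of $S_t$, and suppose that $E_{t-1}$ holds. Then $\ti\sigma_{t-1}^2\ge\sigma_{t-1}^2/\ab\ge\sigma_t^2/\ab$. The operator $Z=A_t^{-1/2}B_tA_t^{-1/2}$ has mean $I$. Its random summands are those with $0<p_{t,s}<1$, and they have norm at most $\sigma_t^2(x_s)/p_{t,s}\le\ab/q$. Moreover, $Z$ is the identity on the orthogonal complement of $\phi_1,\dots,\phi_t$, so Proposition~\ref{prop:chernoff} applies with $n\le T$. It gives
\[
\mathbb P(E_{t-1}\setminus E_t)\le2Te^{-q\eps^2/(3\ab)}\le2T\Big(\frac\delta{4T}\Big)^2\le\frac\delta{2T}.
\]
Summing over $t$ completes the proof.
\end{proof}

Summing the variance bounds in \eqref{eq:sketch} over the queried points gives
\begin{equation}\label{eq:zeta}
\log(\kappa^2t)\,\deff(t)\le\zeta_t\le\ab^2\log(\kappa^2t)\,\deff(t).
\end{equation}

\begin{lemma}[Confidence bounds]\label{lem:conf}
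With probability at least $1-\delta$, for all $1\le t\le T$, \eqref{eq:sketch} holds and
\begin{equation}\label{eq:conf}
|\ti\mu_t(x)-f(x)|\le\beta_t\ti\sigma_t(x)\qquad\text{for all }x.
\end{equation}
\end{lemma}

\begin{proof}
Work on the events of Proposition~\ref{prop:self} and Lemma~\ref{lem:sketch}, and drop the subscript $t$ from the operators. For any vector $v$, the vector $u=\ti A^{-1}Pv$ lies in the range of $P$, where the norms $\|\cdot\|_A$ and $\|\cdot\|_{\ti A}$ agree. Hence $\|u\|_{\ti A}^2=\langle u,v\rangle\le\|u\|_{\ti A}\|v\|_{A^{-1}}$, which says that
\[
\|Pv\|_{\ti A^{-1}}\le\|v\|_{A^{-1}}.
\]
This is deterministic, so it does not matter how $P$ depends on the noise. Substituting $\sum_sy_s\phi_s=(A-\la I)f+m_t$ in \eqref{eq:primal} gives $\ti A(\ti\mu_t-f)=P(m_t+AQf)-\la f$. Since $\ti A\succeq\la I$, it follows that
\begin{equation}\label{eq:three}
\|\ti\mu_t-f\|_{\ti A}\le\|m_t\|_{A^{-1}}+\|Qf\|_A+\sqrt\la\,F .
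\end{equation}

It remains to compare the right side with $\beta_t$. We have $\deff(t)\le1+\frac32\zeta_t$, trivially for $t=1$ and by \eqref{eq:zeta} for $t\ge2$. Lemma~\ref{lem:logdet} and \eqref{eq:zeta} then give $\gamma_t\le b+(1+\frac32b)\zeta_t$. By Proposition~\ref{prop:self} and \eqref{eq:a0}, $\|m_t\|_{A^{-1}}^2\le a^2(\zeta_t+\log(1/\delta))$. Together with \eqref{eq:sketch}, this bounds \eqref{eq:three} by $\beta_t$. Now \eqref{eq:conf} follows from \eqref{eq:primal} and the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}[Regret of one query]\label{lem:step}
If \eqref{eq:conf} holds for all $1\le t\le T$, then $L$ is never empty and
\[
f(x^*)-f(x_{t+1})\le3\beta_t\ti\sigma_t(x_{t+1})+V_{\hmax}\qquad(1\le t<T).
\]
\end{lemma}

\begin{proof}
If $x^*\in X_{h,i}$, then \eqref{eq:cell} and \eqref{eq:conf} give $\ti f_t(x_{h,i})+V_h\ge f(x^*)\ge l_t^*$. Such a node is never pruned, and when it is expanded one of its children contains $x^*$. So $L$ always holds such a node. Its index is at least $f(x^*)$, because the same inequality applies to its parent. If the queried node $x=x_{t+1}$ has depth $h$, then
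\[
f(x^*)\le I_t(x)\le\ti f_t(x)+V_h\le f(x)+2\beta_t\ti\sigma_t(x)+V_h .
\]
Finally, a node is queried only if $V_h<\beta_t\ti\sigma_t(x)$ or $h=\hmax$.
\end{proof}

The last lemma is used only for the second bound. Put $c=2\alpha\log_2(1/\rho)$ and $\theta=c/(1+c)<1$. The hypothesis on $\hmax$ then reads
\begin{equation}\label{eq:depth}
T\le\rho^{-2\alpha\hmax}=2^{c\hmax}.
\end{equation}

\begin{lemma}[Effective dimension and tree size]\label{lem:dim}
If $N\ge2$, then every sequence of $T$ queries satisfies $\deff(T)\le(1+4^cG^2/\la)M^\theta$.
\end{lemma}

\begin{proof}
Let $n=\hmax-1$ and $h=\lfloor\theta n\rfloor$. Let $\Pi$ be the orthogonal projection onto the span of the features of the $N^h$ centroids at depth $h$. By \eqref{eq:cell}, $\|(I-\Pi)\phi_s\|^2\le G^22^{-ch}$. The operator $D=I-\la A_T^{-1}$ satisfies both $D\preceq I$ and $D\preceq\la^{-1}\sum_s\phi_s\otimes\phi_s$. Hence, by \eqref{eq:depth},
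\[
\deff(T)=\tr(\Pi D)+\tr\big((I-\Pi)D\big)\le N^h+\frac{G^2}\la\,2^{c(\hmax-h)}.
\]
To conclude, note that $c(\hmax-h)\le c(1-\theta)n+2c=\theta n+2c$ and $2^n\le N^n\le M$.
\end{proof}

\section{PROOFS OF MAIN RESULTS}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Work on the event of Lemma~\ref{lem:conf}. By \eqref{eq:cell} and \eqref{eq:depth}, the first query has regret at most $V_0\le FG$, and $V_{\hmax}\le FG/\sqrt T$. Sum Lemma~\ref{lem:step} over $t$, then apply the Cauchy--Schwarz inequality, \eqref{eq:sketch} and Lemma~\ref{lem:logdet}:
\[
R_T\le FG(1+\sqrt T)+3\Big(\max_{t\le T}\beta_t\Big)\sqrt{\ab\,(1+\kappa^2/\la)\,T\gamma_T}.
\]
By \eqref{eq:zeta} and Lemma~\ref{lem:logdet}, both $\max_{t\le T}\beta_t^2$ and $\gamma_T$ are $\bigO(\deff(T)\log T)$. This proves \eqref{eq:first}.

If $N\ge2$, then $2^{\hmax}\le2M$, so $\log T\le c\log(2M)$ by \eqref{eq:depth}. Lemma~\ref{lem:dim} gives
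\begin{equation}\label{eq:ratio}
\deff(T)\log T=\bigO\big(M^\theta\log(2M)\big)=\bigO(M),
\end{equation}
and hence \eqref{eq:first} implies \eqref{eq:second}. If $N=1$, then Assumption~\ref{asm:cells} forces $X$ to be a single point, and $R_T=0$. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}

Take $X=[0,1]$, with closed dyadic intervals as cells and their midpoints as centroids, so that $N=2$, $\rho=1/2$ and $v_1=1$. Take $k(x,x')=xx'$, $\kappa=1$, $g(r)=r$, $\alpha=\delta_k=1$, $f(x)=\xi x$ and noise $\mathcal N(0,\xi^2)$. The lower bounds assumed by \citet{rando} also hold: $g(r)\ge r$, and each cell of depth $h$ contains the ball of radius $2^{-h}/2$ about its centroid. We have $F=\xi$ and $V_h=\xi2^{-h}$. Since $\hh$ is one-dimensional, $\deff(T)\le1$.

After the query $x_1=1/2$,
\[
\ti\mu_1(x)=\frac{2y_1x}{1+4\xi^2},\qquad \ti\sigma_1(x)\le2,\qquad
\beta_1=2\xi^4\sqrt{\log100}+\Big(1+\frac1{\sqrt{1-\eps}}\Big)\xi^2 .
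\]
Choose $\xi$ so small that $2\beta_1\le\xi/20$ and $4\xi^2\le1/5$. Then the root is expanded at once. With probability greater than $0.02$ we have $\eta_1\le-2\xi$. In that case $y_1\le-3\xi/2$, the slope of $\ti\mu_1$ is at most $-5\xi/2$, and
\[
\ti f_1(3/4)+V_1-l_1^*\le-\frac{5\xi}8+\frac\xi{10}+\frac\xi2<0 .
\]
So the cell $[1/2,1]$ is pruned. Every query lies in $[0,1/2]$ and has regret at least $\xi/2$. \qed

\section{EXPANDED DISCUSSION}\label{app:disc}

\paragraph{Comparison with the original proof.}
Below depth $\hmax$, the estimate in Lemma~\ref{lem:step} is that of \citet[Lemma~2]{rando}, who follow \citet{shekhar}. At depth $\hmax$ they eliminate the confidence width by passing to the parent cell. This calls for a bound on $V_h/V_{h+1}$, hence a lower bound on $g$, and for a splitting of the regret by depth. It also requires the parent's expansion test to remain true after the model has changed. Keeping the width avoids all of this, since the widths are summed over all queries anyway. Lemma~\ref{lem:step} also accounts for pruning, which the original proof does not discuss.

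For \eqref{eq:second}, the original bounds the variance at a point queried repeatedly, groups the queries by centroid, and applies Jensen's inequality. Lemma~\ref{lem:dim} replaces this second regret analysis. It also shows that \eqref{eq:second} is asymptotically the weaker bound: by \eqref{eq:ratio}, for $N\ge2$ the ratio of the right side of \eqref{eq:first} to that of \eqref{eq:second} tends to zero as $T\to\infty$.

Lemmas~\ref{lem:logdet}--\ref{lem:conf} take the place of the results that the original quotes from \citet{bkb}: the bound on the sum of widths, the accuracy of the variances, and the confidence bounds.

\paragraph{Conventions.}
In Algorithm~\ref{alg}, selection, expansion and pruning all use the most recent model. \citet{rando} denote that model sometimes by the index $t$ and sometimes by $t-1$. Our definition of $\deff$ is that of \citet{bkb}. The formula displayed in \citet{rando} is, up to a factor $\la$, the sum $\sum_{t\le T}\sigma_t^2(x_t)$. This is at least $\sum_{t\le T}\sigma_T^2(x_t)=\deff(T)$, so Theorem~\ref{thm:main} holds with that definition too.

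\end{document}
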